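# Counting Total Causal Effects in Linear Models under Partial Homoscedasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear Gaussian structural causal model with equal error variances, the observational distribution determines all causal effects. If the variances are equal only within known blocks of variables, one distribution may be compatible with several effects. We ask how many. We show that with $r$ blocks, every distribution is generated by at most $r!$ models, whatever the number $d$ of variables, and that these can be listed in $O(r!\,d^3)$ operations. No faithfulness, sparsity or genericity is assumed. The bound on the number of models is attained for every partition into $r$ blocks. With blocks of size $r^2-1$, all $r!$ models can disagree on a single total effect. If only cause and response share a variance, the largest number of compatible effects is exactly $2^{d-2}$. Finally, we construct confidence regions that consist of at most $r!$ intervals and are valid in finite samples.

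## 1. Introduction

Structural causal models describe how a system responds to interventions, but different models may generate the same observations. For $d$ jointly Gaussian variables, each of the $d!$ orderings yields a linear model that fits the distribution exactly. Observational data then determine only a finite set of candidate effects (Maathuis, Kalisch and Bühlmann, 2009).

Assumptions on the error variances shrink this set. If all variances are equal, a single model remains (Peters and Bühlmann, 2014), and it can be found by comparing conditional variances (Ghoshal and Honorio, 2018; Chen, Drton and Wang, 2019). Wu and Drton (2023) require equality only within the blocks of a known partition, for instance among variables recorded by the same instrument. They determine when two graphs define the same family of distributions. Boege et al. (2024) study Markov properties and generic faithfulness for such families. Strieder and Drton (2024b) prove that one equality, between cause and response, identifies the total effect for almost all distributions. They also exhibit a distribution on three variables that is compatible with two effects.

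That example suggests a question these results leave open: how ambiguous can a single distribution be? Each block shares one unknown variance, but the blocks may be interleaved arbitrarily in the causal ordering. One might therefore expect the ambiguity to grow with the block sizes.

We show that the largest number of compatible models is exactly $r!$ for every partition with $r$ blocks, just as for $r$ unconstrained variables (Section 3). The case $r=1$ is the theorem of Peters and Bühlmann. With two blocks there is never a third candidate, in any dimension. We also determine the largest number of compatible effects, both for a given number of blocks and in the setting of Strieder and Drton (2024b). The upper bound comes from an algorithm, which Section 4 turns into confidence regions. The longer proofs are in the appendices.

## 2. Background

This section fixes notation and defines the two sets that we count.

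### 2.1. Structural Causal Models and Total Causal Effects

A linear Gaussian structural causal model (SCM) on $V=\{1,\dots,d\}$ is a pair $(B,\omega)$ specifying

$$X=BX+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\operatorname{diag}(\omega)).$$

Here all $\omega_k>0$, and the graph with an edge $l\to k$ whenever $\beta_{k,l}\ne0$ is acyclic. With $L=(I-B)^{-1}$, the covariance matrix is $\Sigma=L\operatorname{diag}(\omega)L^T\in\mathrm{PD}(d)$. We write $p(k)$ for the parents of $k$, and

$$\Sigma_{k,l|A}=\Sigma_{k,l}-\Sigma_{k,A}(\Sigma_{A,A})^{-1}\Sigma_{A,l}.$$

A set is *ancestral* if it contains the parents of all its members. An ordering of $V$ is *causal* if all its initial segments are ancestral.

For $i\neq j$, let $A$ be the set of predecessors of $i$ in a causal ordering. The total causal effect is

$$\mathcal C(i\to j)=L_{j,i}=\frac{\operatorname{Cov}(X_j,\varepsilon_i)}{\omega_i}=\varphi_A(\Sigma),\qquad \varphi_A(\Sigma):=\frac{\Sigma_{j,i|A}}{\Sigma_{i,i|A}}.\tag{1}$$

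Note that $\varphi_A(\Sigma)=0$ if $j\in A$.

Conversely, given $\Sigma$, every ordering *induces* an SCM by regressing each variable on its predecessors. Every SCM with covariance $\Sigma$ is induced by each of its causal orderings.

### 2.2. Compatible Models and Identifiability

Let $\Pi=\{S_1,\dots,S_r\}$ be a partition of $V$ with block sizes $d_l=|S_l|$, and let $c(k)$ be the index of the block containing $k$. Define $\mathcal F_\Pi(\Sigma)$ as the set of SCMs with covariance $\Sigma$ that satisfy

$$\omega_k=w_{c(k)}\quad\text{for all } k\in V$$

for some $w_1,\dots,w_r>0$, not necessarily distinct. Let $\mathcal E_\Pi(\Sigma)$ be the set of values of $\mathcal C(i\to j)$ in these *compatible* models. The effect is *globally identifiable* if $|\mathcal E_\Pi(\Sigma)|\le1$ for all $\Sigma$.

Strieder and Drton (2024b) treat the partition $\Pi_{PEV}$ that consists of $\{i,j\}$ and $d-2$ singletons. They note that without any variance constraint there are at most $2^{d-2}+1$ effects.

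## 3. Ambiguity under Partial Homoscedasticity

In this section, we bound the number of compatible models, show that the bound is sharp, and then count effects.

### 3.1. Listing the Compatible Models

We use a version of Lemmas 1 and 2 of Chen, Drton and Wang (2019) for unequal variances. The proof is theirs.

**Lemma 3.1.** *Let $A$ be ancestral and $k\notin A$. If $p(k)\subseteq A$, then $\Sigma_{k,k|A}=\omega_k$. Otherwise, $\Sigma_{k,k|A}\ge\omega_k+\beta_{k,l}^2\omega_l$ for some $l\in p(k)\setminus A$.*

*Proof.* The vectors $X_A$ and $\varepsilon_A$ span the same space, so $\Sigma_{k,k|A}=\sum_{l\notin A}L_{k,l}^2\omega_l$. If $p(k)\subseteq A$, only $l=k$ contributes. Otherwise, let $l$ be the last element of $p(k)\setminus A$ in a causal ordering. Directed paths starting at $l$ avoid $A$, so the only one that ends at $k$ is the edge $l\to k$. Hence $L_{k,l}=\beta_{k,l}$. ∎

Under full homoscedasticity, the top-down method of Chen, Drton and Wang repeatedly selects a node of smallest conditional variance. With several blocks, conditional variances in different blocks cannot be compared, and guessing the block of each successive node produces up to $r^d$ branches. We instead postpone each guess until the variances already found allow no further progress. Every guess then reveals the variance of a new block.

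**Algorithm 1.** The input consists of values $v(k\mid A)>0$, evaluated as needed, a permutation $\sigma$ of $\{1,\dots,r\}$, and tolerances $\eta_1,\dots,\eta_r\ge0$. Start with an empty list $A$. In stage $m=1,\dots,r$:

1. *Open* the block $S_{\sigma(m)}$ and fix its threshold
$$\tau_{\sigma(m)}=e^{\eta_m}\min_{k\in S_{\sigma(m)}}v(k\mid A).$$
2. Call $k\notin A$ *eligible* if its block has been opened, in this or an earlier stage, and $v(k\mid A)\le\tau_{c(k)}$. While there is an eligible node, append the smallest one to $A$.

Return the list if it contains all nodes.

Run the algorithm with $v(k\mid A)=\Sigma_{k,k|A}$ and zero tolerances. Fix a model in $\mathcal F_\Pi(\Sigma)$ and one of its causal orderings. We construct $\sigma$ stage by stage so that $A$ is always ancestral in this model and $\tau_l=w_l$ for every open block.

Suppose this holds at the start of stage $m$. No node is eligible at that point. Let $k^*$ be the first node of the causal ordering outside $A$. Its parents lie in $A$, so $\Sigma_{k^*,k^*|A}=w_{c(k^*)}$. Its block is therefore not yet open, and we may set $\sigma(m)=c(k^*)$.

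By Lemma 3.1, the minimum in step 1 equals $w_{\sigma(m)}$. By the same lemma, a node $k\notin A$ of an open block is eligible exactly when $p(k)\subseteq A$. Thus $A$ stays ancestral. After stage $r$ we have $A=V$, since otherwise the first node outside $A$ would be eligible.

The output is a causal ordering of the chosen model and hence induces it. Each compatible model therefore arises from one of the $r!$ runs. A run takes $O(d^3)$ arithmetic operations, because appending a node is a rank-one update of the conditional covariance matrix. Discarding the outputs whose error variances are not constant on blocks gives the following result.

**Theorem 3.2.** *For every partition $\Pi$ with $r$ blocks and every $\Sigma\in\mathrm{PD}(d)$,*

$$|\mathcal E_\Pi(\Sigma)|\le|\mathcal F_\Pi(\Sigma)|\le r!.$$

*Both sets can be listed in $O(r!\,d^3)$ arithmetic operations.*

The case $r=2$ has a geometric explanation. The vectors $(\log\omega_k)_k$ induced by orderings are the vertices of the base polytope of the submodular function $A\mapsto\log\det\Sigma_{A,A}$; compare Mohammadi et al. (2018). Two blocks and the identity $\prod_k\omega_k=\det\Sigma$ confine these vectors to a line, which contains at most two vertices.

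### 3.2. Sharpness for Every Partition

Attaining the bound requires $r!$ orderings to satisfy $d-r$ equations each. This is typically far more equations than $\Sigma$ has entries. Nevertheless, there is an explicit solution.

Let $f(z)=\sum_{n\ge0}\xi_nz^n$ with independent standard normal coefficients, and choose distinct $z_1,\dots,z_r\in(-1,1)$. Label the nodes of $S_l$ as $(l,0),\dots,(l,d_l-1)$, and set

$$X_{l,a}=(1-z_l^2)^{a+1/2}\,\frac{f^{(a)}(z_l)}{a!}.\tag{2}$$

Conditioning such a series to vanish at a point multiplies it, in law, by a Blaschke factor. Peres and Virág (2005) use this property to study the zeros of the complex series. In our setting, it implies that conditioning on one block rescales all successive conditional variances of another block by the same factor. The blocks can thus be placed in any order.

**Theorem 3.3.** *For every partition $\Pi$ with $r$ blocks, the covariance matrix $\Sigma$ of (2) satisfies $|\mathcal F_\Pi(\Sigma)|=r!$. Moreover:*

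1. *If $i$ and $j$ lie in different blocks, the labels can be chosen so that $|\mathcal E_\Pi(\Sigma)|\ge2$.*
2. *If $i=(1,0)$, $j=(1,1)$ and $z_1=0$, then $\mathcal E_\Pi(\Sigma)$ is the set of subset sums of the numbers*
$$\theta_l=d_l\,(z_l-1/z_l),\qquad l=2,\dots,r.$$

The proof is in Appendix A. Choosing $z_2,\dots,z_r$ successively close enough to zero makes all $2^{r-1}$ subset sums distinct. Consequently, the assumption of Peters and Bühlmann cannot be relaxed to any other partition, even for a single effect.

**Corollary 3.4.** *For any $i\ne j$, the effect $\mathcal C(i\to j)$ is globally identifiable under $\Pi$ if and only if $\Pi$ has one block.*

### 3.3. The Number of Total Causal Effects

Consider first $\Pi_{PEV}$. Fix a compatible model and a causal ordering, and let $A\subseteq V\setminus\{i,j\}$ be the set of nodes that precede both $i$ and $j$. By Lemma 3.1, the shared error variance is $\min(\Sigma_{i,i|A},\Sigma_{j,j|A})$. If $\Sigma_{j,j|A}\le\Sigma_{i,i|A}$, then $p(j)\subseteq A$ and the effect is zero. Otherwise $i$ comes directly after $A$, and the effect is $\varphi_A(\Sigma)$. Given $\Sigma$, the effect is thus a function of $A$ and takes at most $2^{d-2}$ values.

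For the converse, note that $z\mapsto z-1/z$ maps $(-1,0)$ bijectively onto $(0,\infty)$. In Theorem 3.3, with $r=d-1$, we may therefore take $\theta_l=2^{l-2}$. This proves the next result.

**Theorem 3.5.** *The maximum of $|\mathcal E_{\Pi_{PEV}}(\Sigma)|$ over $\Sigma\in\mathrm{PD}(d)$ is $2^{d-2}$. It is attained by a matrix whose compatible effects are $0,1,\dots,2^{d-2}-1$.*

So the equality $\omega_i=\omega_j$, which generically leaves one effect, lowers the worst-case bound $2^{d-2}+1$ by exactly one.

**Example 3.6.** Take $d=4$, $z_2=-1/2$ and $z_3=-1/3$. After rescaling the two singleton variables, (2) has covariance

$$\Sigma=\begin{pmatrix}1&0&1&1\\0&1&-1/2&-1/3\\1&-1/2&4/3&6/5\\1&-1/3&6/5&9/8\end{pmatrix}.$$

Every adjustment set $A\subseteq\{3,4\}$ is compatible with $\omega_1=\omega_2$:

| $A$ | $\emptyset$ | $\{3\}$ | $\{4\}$ | $\{3,4\}$ |
|---|---|---|---|---|
| $\Sigma_{1,1\mid A}=\Sigma_{2,2\mid A\cup\{1\}}$ | $1$ | $1/4$ | $1/9$ | $1/36$ |
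| $\mathcal C(1\to2)$ | $0$ | $3/2$ | $8/3$ | $25/6$ |

In these examples, the effect depends only on which blocks precede the cause. This might suggest $2^{r-1}$ as a general bound. However, when blocks are interleaved, the parents of one node can encode the entire permutation $\sigma$.

**Theorem 3.7.** *Let $\Pi$ have $r\ge2$ blocks of a common size that is at least $r^2-1$, and let $i$ and $j$ lie in the same block. Then $|\mathcal E_\Pi(\Sigma)|=r!$ for some $\Sigma\in\mathrm{PD}(d)$.*

The proof is in Appendix B.

## 4. Causal Inference under Partial Homoscedasticity

Suppose we observe $n$ independent copies of $X$, and let $\widehat\Sigma=\frac1n\sum_{t}X^{(t)}(X^{(t)})^T$. For full homoscedasticity and for $\Pi_{PEV}$, Strieder and Drton (2023, 2024a, 2024b) obtain asymptotic confidence regions by inverting tests over the causal orderings of all $d$ variables. We give two constructions for arbitrary partitions. Each examines only $r!$ orderings, so it runs in polynomial time for fixed $r$.

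### 4.1. Uniformly Valid Confidence Regions

If edges may be arbitrarily weak, Algorithm 1 need not return a causal ordering when applied to data. With suitable tolerances, its errors can still be controlled.

Fix $\alpha\in(0,1)$, assume that

$$\epsilon:=\frac{\sqrt d+\sqrt{2\log(2/\alpha)}}{\sqrt n}<1,$$

and put $\delta=-2\log(1-\epsilon)$. For a permutation $\sigma$, define

$$K_m=\prod_{l\le m:\ d_{\sigma(l)}\ge2}(1+d_{\sigma(l)}),\qquad K_0=1.$$

The number $K:=K_r\le(1+d/r)^r$ does not depend on $\sigma$.

**Theorem 4.1.** *For each $\sigma$, run Algorithm 1 with $v(k\mid A)=\widehat\Sigma_{k,k|A}$ and $\eta_m=(4K_{m-1}-2)\delta$. For each returned ordering, let $A$ be the set of predecessors of $i$ and form the interval*

$$\varphi_A(\widehat\Sigma)\pm3\sqrt{(e^{4K\delta}-1)\,\widehat\Sigma_{j,j}/\widehat\Sigma_{i,i|A}}.$$

*For every $\Sigma\in\mathrm{PD}(d)$, the union $C$ of these at most $r!$ intervals satisfies*

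$$P_\Sigma\big(\mathcal E_\Pi(\Sigma)\subseteq C\big)\ge1-\alpha.$$

The proof is in Appendix C. For fixed $\alpha$ and $K\delta\le1$, the half-widths are of order $K^{1/2}(d/n)^{1/4}$ times the scale factor $(\widehat\Sigma_{j,j}/\widehat\Sigma_{i,i|A})^{1/2}$. We do not claim that these widths are optimal.

### 4.2. Confidence Regions at the Parametric Rate

If the edges are not too weak, or if pointwise asymptotic coverage suffices, ordinary regression intervals can be used.

Let $n>d$ and $\eta\in(0,1]$. For each $\sigma$, run Algorithm 1 with all tolerances equal to $\eta$ and

$$v(k\mid A)=\frac{n}{n-|A|}\,\widehat\Sigma_{k,k|A}.$$

Retain a returned ordering if, within each block, the values $\log v(k\mid\text{predecessors of }k)$ differ by at most $\eta$. For each retained ordering, take the level $1-\alpha$ $t$-interval for the coefficient of $X_i$ in the regression of $X_j$ on $X_i$ and its predecessors. If $j$ precedes $i$, take $\{0\}$ instead. Let $C'$ be the union of these intervals.

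**Theorem 4.2.** *If a model in $\mathcal F_\Pi(\Sigma)$ satisfies $\log(1+\beta_{k,l}^2\omega_l/\omega_k)\ge2\eta$ on all its edges $l\to k$, then its effect lies in $C'$ with probability at least*

$$1-\alpha-d(d+1)\,e^{-(n-d)\eta^2/20}.$$

*Suppose instead that $\Sigma$ is fixed with $\mathcal F_\Pi(\Sigma)\neq\emptyset$, and that $\eta\to0$ and $n\eta^2\to\infty$. Then $C'$ covers each compatible effect with asymptotic probability at least $1-\alpha$, and its Hausdorff distance from $\mathcal E_\Pi(\Sigma)$ is $O_P(n^{-1/2})$.*

The proof is in Appendix D. The coverage bound does not depend on the number of blocks.

## 5. Conclusion

The worst-case number of compatible models under partial homoscedasticity depends only on the number of unknown error variances, and it equals $r!$. This interpolates between global identifiability at $r=1$ and the unconstrained case $r=d$. When $r$ is small, all candidates can be listed and covered by a small number of intervals. When only cause and response share a variance, $r=d-1$ is large, and the worst case is almost the same as with no assumption.

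For cause and response in a common block, the largest number of effects always lies between $2^{r-1}$ and $r!$. Theorems 3.5 and 3.7 show that both ends occur. We have not determined its value for other block sizes.

## Appendix A: Proof of Theorem 3.3

Let $H$ be the Hilbert space of power series $h(z)=\sum_n h_nz^n$ with real coefficients and $\|h\|^2=\sum_n h_n^2<\infty$. Then $\Sigma$ is the Gram matrix of the bounded functionals

$$\Lambda_{l,a}(h)=(1-z_l^2)^{a+1/2}\,h^{(a)}(z_l)/a!.$$

They are linearly independent by Hermite interpolation, so $\Sigma$ is positive definite. The Schur complement $\Sigma_{k,k'|A}$ is the inner product of the restrictions of $\Lambda_k$ and $\Lambda_{k'}$ to the common kernel of the functionals indexed by $A$.

**Conditional variances.** Let $A=\{(l,a):a<a_l\}$ for integers $0\le a_l\le d_l$, and put

$$b_l(z)=\frac{z-z_l}{1-z_lz},\qquad b_A=\prod_l b_l^{a_l}.$$

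The common kernel consists of the functions that vanish to order at least $a_l$ at each $z_l$. The map $h\mapsto b_Ah$ is an isometry from $H$ onto this kernel (Rudin, 1987, Chapter 17). Since $b_l(z_l)=0$ and $b_l'(z_l)=1/(1-z_l^2)$,

$$\Lambda_{l,a_l}(b_Ah)=(1-z_l^2)^{1/2}\,h(z_l)\prod_{m\ne l}b_m(z_l)^{a_m}.$$

The functional $h\mapsto(1-z_l^2)^{1/2}h(z_l)$ has norm one. Hence, for $k=(l,a_l)$,

$$\Sigma_{k,k|A}=\prod_{m\ne l}b_m(z_l)^{2a_m},\tag{3}$$

which does not depend on $a_l$.

**Models.** Given $\sigma$, list the blocks in the order $\sigma$, and each block by increasing $a$. Let $J_l$ index the blocks before $S_l$. By (3), every node of $S_l$ has error variance

$$w_l=\prod_{m\in J_l}b_m(z_l)^{2d_m},$$

so the induced model is compatible.

If $\sigma$ and $\sigma'$ first differ at position $t$, then the block $l=\sigma(t)$ has a strictly larger set $J_l$ under $\sigma'$. As $0<|b_m(z_l)|<1$ for $m\ne l$, its variance differs between the two models. We obtain $r!$ distinct models, and by Theorem 3.2 there are no others.

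**Effects.** For part 1, take $i=(1,0)$ and $j=(2,0)$. The effect is zero if $S_2$ comes first. If $S_1$ comes first, it is $\Sigma_{j,i}=\sqrt{(1-z_1^2)(1-z_2^2)}/(1-z_1z_2)\ne0$.

For part 2, let $A$ be the union of the blocks before $S_1$. Then

$$\Lambda_i(b_Ah)=b_A(0)h_0,\qquad\Lambda_j(b_Ah)=b_A'(0)h_0+b_A(0)h_1.$$

Therefore

$$\varphi_A(\Sigma)=\frac{b_A'(0)}{b_A(0)}=\sum_{l\in J_1}d_l\,\frac{1-z_l^2}{-z_l}=\sum_{l\in J_1}\theta_l.$$

Every subset of $\{2,\dots,r\}$ occurs as $J_1$. ∎

## Appendix B: Proof of Theorem 3.7

A *row* is a set of $r$ nodes, one from each block. For $\kappa>0$, put

$$\Sigma_0=I_r+\kappa\mathbf 1\mathbf 1^T,\qquad \nu_a=\frac{1+a\kappa}{1+(a-1)\kappa}\quad(a=1,\dots,r+1).$$

Under $\Sigma_0$, the variance of one coordinate given $a-1$ others is $\nu_a$. We construct one Gaussian vector and orderings $\pi_\sigma$ in which every node of $S_{\sigma(a)}$ has conditional variance $\nu_a$.

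Most variables will be noisy measurements of an auxiliary variable $F$, and we track the conditional variance of $F$ along the ordering. The variable $F$ serves only to define $\Sigma$; the induced SCMs have independent errors.

**Step 1: Slots.** For $t=1,\dots,r-1$, choose $h_t\in(r-t,r-t+1)$ so that the $r(r-1)$ numbers $(r+1-a)/h_t$, $1\le a\le r$, are distinct. Such a number exceeds $1$ if $a\le t$ and is below $1$ otherwise. Define

$$u_{t,a}=\frac{\nu_a-\nu_{r+1}}{\kappa^2h_t}=\frac{r+1-a}{h_t(1+(a-1)\kappa)(1+r\kappa)},\qquad I_{t,a}=\Big[\frac{\nu_{r+1}}{\nu_a}u_{t,a},\ u_{t,a}\Big].$$

As $\kappa\to0$, the *slot* $I_{t,a}$ shrinks to the point $(r+1-a)/h_t$. Fix $\kappa$ so small that the slots are disjoint, and $I_{t,a}$ lies above $1$ for $a\le t$ and below $1$ for $a>t$. There are $r(r-1)-1$ gaps between consecutive slots, and one of them contains $1$.

**Step 2: Variables.** Let $F\sim\mathcal N(0,\max_{t,a}u_{t,a})$. All noise terms below are centered Gaussian and independent of $F$ and of each other.

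For $t=1,\dots,r-1$, introduce a *marker row*

$$M_{t,l}=\kappa\sqrt{h_t}\,F+e_{t,l},\qquad\operatorname{Var}(e_{t,l})=\nu_{r+1},$$

where $M_{t,l}$ belongs to $S_l$. Suppose that $F$ has variance $u_{t,a}$ given the variables listed so far. Then an unlisted $M_{t,l}$ has conditional variance $\kappa^2h_tu_{t,a}+\nu_{r+1}=\nu_a$. Listing it lowers the conditional variance of $F$ to $u_{t,a}\nu_{r+1}/\nu_a$, the lower end of the slot.

For each gap $(u',u)$, define $g>0$ by $g^2u\,\mathbf 1^T\Sigma_0^{-1}\mathbf 1=1-u'/u$, and introduce a *gap row*

$$Y=gF\mathbf 1+E,\qquad\operatorname{Cov}(E)=\Sigma_0-g^2u\,\mathbf 1\mathbf 1^T.$$

This covariance is positive definite because $g^2u\,\mathbf 1^T\Sigma_0^{-1}\mathbf 1<1$. If $F$ has conditional variance $u$, then $Y$ has conditional covariance $\Sigma_0$. Listing all of $Y$ lowers the conditional variance of $F$ to $u-g^2u^2\,\mathbf 1^T\Sigma_0^{-1}\mathbf 1=u'$.

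Let $\widetilde X$ collect these $r^2-2$ rows. Its covariance $\widetilde\Sigma$ is positive definite.

**Step 3: Orderings.** To define $\pi_\sigma$, traverse the slots and gaps from top to bottom. At the slot $I_{t,a}$, list $M_{t,\sigma(a)}$. At a gap, list its row in the order $\sigma$. By Step 2 and induction, on reaching a slot or gap, the conditional variance of $F$ equals its upper end. Every node of $S_{\sigma(a)}$ thus has error variance $\nu_a$.

**Step 4: The cause.** Let $Y$ be the row of the gap $(u',u)$ that contains $1$, and let $X_i=Y_1$. Let $\widehat F$ be the conditional mean of $F$ given the nodes before this row in $\pi_\sigma$.

These nodes consist of complete gap rows and the markers $M_{t,\sigma(a)}$ with $a\le t$. By Bayes' formula, each such marker has the nonzero coefficient $u\kappa\sqrt{h_t}/\nu_{r+1}$ in $\widehat F$. If $\sigma(q)=1$, the error of node $i$ is

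$$\varepsilon_i^\sigma=(Y_1-g\widehat F)-\frac{\kappa}{1+(q-1)\kappa}\sum_{a<q}(Y_{\sigma(a)}-g\widehat F).$$

The coefficient of $\widehat F$ here is $-g/(1+(q-1)\kappa)\neq0$. So the markers of row $t$ that occur in $\varepsilon_i^\sigma$ are exactly those in the blocks $\sigma(1),\dots,\sigma(t)$. These sets, for $t=1,\dots,r-1$, determine $\sigma$. Writing $\varepsilon_i^\sigma/\nu_q=\lambda_\sigma^T\widetilde X$, we conclude that the $r!$ vectors $\lambda_\sigma$ are distinct.

**Step 5: The response.** Choose a vector $\gamma$ outside the finitely many hyperplanes $\gamma^T\widetilde\Sigma(\lambda_\sigma-\lambda_{\sigma'})=0$, $\sigma\ne\sigma'$. Add independent $\mathcal N(0,\Sigma_0)$ rows until the blocks have the required size; there is at least one such row. In the first of them, add $\gamma^T\widetilde X$ to the variable in $S_1$, and call this node $j$.

Append the new rows to $\pi_\sigma$, each in the order $\sigma$. Each has conditional covariance $\Sigma_0$ given its predecessors, so the induced models remain compatible. By (1), their effects are $\gamma^T\widetilde\Sigma\lambda_\sigma$, and these are distinct. Theorem 3.2 excludes any further effect. ∎

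## Appendix C: Proof of Theorem 4.1

For a fixed SCM, we measure how far a set is from being ancestral by

$$s(A)=\log\det\Sigma_{A,A}-\sum_{k\in A}\log\omega_k.$$

It satisfies $s(\emptyset)=0$ and

$$s(A\cup\{k\})-s(A)=\log(\Sigma_{k,k|A}/\omega_k).\tag{4}$$

**Lemma C.1.** *The function $s$ is nonnegative. If $i\notin A$, $A'=A\cup\{i\}$ and $s(A),s(A')\le\bar s$, then*

$$|\varphi_A(\Sigma)-\mathcal C(i\to j)|\le2\sqrt{(e^{\bar s}-1)\,\Sigma_{j,j}/\Sigma_{i,i|A}}.$$

*Proof.* The statement is invariant under rescaling the variables, so assume all $\omega_k=1$. We work in the exterior algebra of the span of $X_1,\dots,X_d$, with covariance as inner product. Put $x_A=\bigwedge_{k\in A}X_k$ and $y_A=\bigwedge_{k\in A}\varepsilon_k$, with the factors in the same order and with $i$ last in $A'$. Then

$$\|y_A\|=1,\qquad\langle x_A,y_A\rangle=\det L_{A,A}=1,\qquad\|x_A\|^2=e^{s(A)}.$$

Hence $\|x_A-y_A\|^2=e^{s(A)}-1$, which shows that $s\ge0$.

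Set $x^*=e^{-s(A')}x_{A'}$. Then $\|x^*\|^2=e^{-s(A')}$ and $\|x^*-y_{A'}\|^2=1-e^{-s(A')}$. By the determinant formula for Schur complements and by (1),

$$\varphi_A(\Sigma)=\langle x_A\wedge X_j,x^*\rangle,\qquad\mathcal C(i\to j)=\langle y_A\wedge X_j,y_{A'}\rangle.$$

Their difference is $\langle(x_A-y_A)\wedge X_j,x^*\rangle+\langle y_A\wedge X_j,x^*-y_{A'}\rangle$. Exterior multiplication by $X_j$ has operator norm at most $\Sigma_{j,j}^{1/2}$. The absolute difference is therefore at most

$$\Sigma_{j,j}^{1/2}\,e^{-s(A')/2}\Big(\sqrt{e^{s(A)}-1}+\sqrt{e^{s(A')}-1}\Big).$$

Finally, $\Sigma_{i,i|A}=e^{s(A')-s(A)}\le e^{s(A')}$. ∎

*Proof of Theorem 4.1.* With probability at least $1-2e^{-t^2/2}$, all singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt n$ (Davidson and Szarek, 2001, Theorem II.13). Thus, with probability at least $1-\alpha$,

$$e^{-\delta}\Sigma\preceq\widehat\Sigma\preceq e^{\delta}\Sigma.$$

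We argue on this event. Conditional variances are minima of quadratic forms, so $|\log(\widehat\Sigma_{k,k|A}/\Sigma_{k,k|A})|\le\delta$ for all $A$ and $k\notin A$.

Fix any compatible model and one of its causal orderings. We choose $\sigma$ inductively so that, for every $m$:

- (a) $\delta\le\log(\tau_{\sigma(m)}/w_{\sigma(m)})\le\eta_m+\delta$;
- (b) appending a node of $S_{\sigma(m)}$, at any stage, raises $s(A)$ by at most $4\delta K_{m-1}$, and does not raise it if the block is a singleton.

Summing (b) over the first $m$ blocks shows that $s(A)\le4\delta(K_m-1)$ until the end of stage $m$.

At the start of stage $m$, let $k^*$ be the first node of the causal ordering outside $A$. Since $p(k^*)\subseteq A$, we have $\Sigma_{k^*,k^*|A}\le\omega_{k^*}$, even if $A$ is not ancestral. By (a), $k^*$ would be eligible if its block were open. We may therefore set $\sigma(m)=c(k^*)$.

By (4) and $s\ge0$, every $k\in S_{\sigma(m)}$ satisfies $\log(\Sigma_{k,k|A}/\omega_k)\ge-s(A)$. Hence

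$$-4\delta(K_{m-1}-1)-\delta\le\min_{k\in S_{\sigma(m)}}\log\frac{\widehat\Sigma_{k,k|A}}{w_{\sigma(m)}}\le\delta.$$

Adding $\eta_m$ gives (a). By (a) and (4), an eligible node of this block raises $s$ by at most $\eta_m+2\delta=4\delta K_{m-1}$. If the block is $\{k^*\}$, then $k^*$ is the only eligible node and is appended at once, without raising $s$. This proves (b).

After stage $r$ the list is complete, since otherwise the first node of the causal ordering outside it would be eligible. All its initial segments satisfy $s\le4\delta(K-1)$.

Now let $A$ be the set of predecessors of $i$ in this list, and put $R^2=(e^{4K\delta}-1)\widehat\Sigma_{j,j}/\widehat\Sigma_{i,i|A}$. Since $e^{2\delta}(e^{4\delta(K-1)}-1)\le e^{4K\delta}-1$, Lemma C.1 gives

$$|\varphi_A(\Sigma)-\mathcal C(i\to j)|\le2R.$$

It remains to show that $|\varphi_A(\widehat\Sigma)-\varphi_A(\Sigma)|\le R$. Both terms vanish if $j\in A$. Otherwise, let $q^TX$ be the population residual of $X_j$ given $X_{A'}$, where $A'=A\cup\{i\}$. Pythagoras' theorem for least squares gives

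$$\widehat\Sigma_{j,j|A'}+\widehat\Sigma_{i,i|A}\big(\varphi_A(\widehat\Sigma)-\varphi_A(\Sigma)\big)^2\le q^T\widehat\Sigma q\le e^{\delta}\Sigma_{j,j|A'}\le e^{2\delta}\widehat\Sigma_{j,j|A'}.$$

This implies the required bound. The event did not depend on the chosen model, so all compatible effects are covered simultaneously. ∎

## Appendix D: Proof of Theorem 4.2

For the given model, Section 3.1 provides a permutation $\sigma$ whose population run returns a causal ordering $\pi$. Both are nonrandom. There are $d(d+1)/2$ pairs $(k,A)$ with $A$ an initial segment of $\pi$ and $k\notin A$. For each of them, $Q=v(k\mid A)/\Sigma_{k,k|A}$ has the law $\chi^2_N/N$ with $N=n-|A|$. For $0<x\le1/2$, Chernoff's bound gives

$$P(\pm\log Q\ge x)\le\exp\{-\tfrac N2(e^{\pm x}-1\mp x)\}\le e^{-Nx^2/5}.$$

So, with probability at least $1-d(d+1)e^{-(n-d)\eta^2/20}$, all these pairs satisfy $|\log Q|<\eta/2$.

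On this event, the sample run for $\sigma$ agrees with the population run, by induction over its steps. When a block $S_l$ is opened, its population minimum is $w_l$, so

$$\eta/2<\log(\tau_l/w_l)<3\eta/2.$$

By Lemma 3.1 and the edge condition, $\log(v(k\mid A)/\omega_k)$ is below $\eta/2$ if $p(k)\subseteq A$, and above $3\eta/2$ otherwise. The two runs thus have the same eligible nodes and append the same one.

The ordering $\pi$ is also retained, because all its estimated log error variances are within $\eta/2$ of the true ones. The interval attached to the fixed ordering $\pi$ covers the effect with probability at least $1-\alpha$. A union bound proves the first claim.

For the second claim, each of the finitely many compatible models eventually satisfies the edge condition. With probability tending to one, each is therefore induced by a retained ordering, and the coverage statement follows from the first claim.

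An ordering that induces an incompatible model has two nodes in one block whose log error variances differ by a fixed positive amount. It is retained with probability tending to zero. Finally, the interval attached to each of the finitely many orderings lies within $O_P(n^{-1/2})$ of the effect that this ordering induces. This gives the bound on the Hausdorff distance. ∎
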